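# Superpolynomial lower bounds for reduced models of sums of the largest eigenvalues of symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper considers the sum of the largest half of the eigenvalues of a symmetric matrix depending linearly on $m$ parameters, and asks whether it can always be approximated by a model of size polynomial in $m$. It cannot, even for matrices of order at most $2^m$. Let $c=1/4000$. For all sufficiently large $m$ there is a set of at least $\exp((\log m)^{1+c})$ parameter values such that an eigenvalue sum of this kind can be at most $1$ on any chosen subset and greater than $\exp((\log m)^c)$ on the rest. It follows that bit strings, semidefinite programs, other eigenvalue sums and nonconvex quadratic programs of polynomial size all fail to approximate some of these functions within a constant factor. Corresponding bounds hold for generalized gradients and line searches. A special case answers a question of Naor, Pisier and Schechtman. The main tool is a factorization of the parity function into two orthogonal matrix functions, each close in the normalized trace norm to a polynomial of low degree.

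**Key words:** symmetric matrix, eigenvalue sum, reduced model, generalized gradient, trace norm, semidefinite representation.

**Short title:** Reduced models of eigenvalue sums

## 1 Introduction

Write the eigenvalues of a real symmetric matrix $A$ of order $n$ as $\lambda_1\ge\cdots\ge\lambda_n$, and as $\mu_1,\ldots,\mu_n$ when they are arranged by decreasing modulus. For $1\le\kappa\le n$ put

$$f_\kappa(A)=\sum_{i=1}^\kappa\lambda_i,\qquad g_\kappa(A)=\sum_{i=1}^\kappa|\mu_i|. \tag{1.1}$$

Overton and Womersley (1993) based their theory for minimizing these functions on the following form of the principle of Fan (1949):

$$f_\kappa(A)=\max_{U\in\Phi_{n,\kappa}}\langle A,U\rangle,\qquad \Phi_{n,\kappa}=\{U=U^T:\ 0\le U\le I,\ \mathrm{tr}(U)=\kappa\}. \tag{1.2}$$

Let $A(x)=x_1A_1+\cdots+x_mA_m$ be a symmetric *pencil* of order $n$. By (1.2), $f(x)=f_\kappa(A(x))$ is the support function of its generalized gradient at the origin,

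$$\partial f(0)=\{(\langle A_1,U\rangle,\ldots,\langle A_m,U\rangle):\ U\in\Phi_{n,\kappa}\}. \tag{1.3}$$

One conclusion of their theory is that the first-order behaviour of $f$ at a point is described by a linear term and an eigenvalue sum of order $t$, the multiplicity of $\lambda_\kappa$. When $n$ is much larger than $m$, one would like a small description which is approximately valid at all points. Subspace methods, such as that of Kangal, Meerbergen, Mengi and Michiels (2018), construct reduced models which are accurate near a minimizer. The question here is whether small global models exist at all.

Say that $h$ is a *$D$-approximation* of a nonnegative function $f$ if

$$f(x)\le h(x)\le Df(x)\quad\text{for all }x\in\mathbf R^m. \tag{1.4}$$

For $\kappa=1$ no good general result can be expected, since every norm on $\mathbf R^m$ is approximated by the largest entry of a diagonal pencil. The situation is different when $\kappa$ is a fixed fraction of $n$. We take $\kappa=n/2$ and pencils whose spectra are symmetric about zero, so that $f=g_n(A(x))/2$. If such a pencil is diagonal, a theorem of Talagrand (1990) gives a $(1+\epsilon)$-approximation of the same form and of order $O(\epsilon^{-2}m\log m)$, whatever $n$ may be. Cohen and Peng (2015) compute such models by sampling. Jambulapati, Lee, Liu and Sidford (2023) prove a result for sums of norms which covers block diagonal pencils with small blocks. The corresponding storage problem for diagonal pencils is studied by Li, Wang and Woodruff (2021).

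For noncommuting matrices, the lower bounds known to us restrict the form of the model. Naor, Pisier and Schechtman (2020) proved polynomial lower bounds for dimension reduction within the trace class. They asked whether every $m$-dimensional space of matrices embeds, with bounded distortion in the trace norm, into matrices of order polynomial in $m$. Regev and Vidick (2019) showed that exponential order can be necessary when the distortion exceeds $1$ by only an inverse polynomial. Neither result excludes a small model of another kind, such as a semidefinite program, an eigenvalue sum with a different $\kappa$, or a table of numbers. Bounds for linear sketches of a single matrix, such as those of Yang (2026), concern a different problem.

This paper excludes all of these possibilities. Put

$$c=1/4000,\qquad D_m=\exp((\log m)^c),\qquad R_m=\exp((\log m)^{1+c}). \tag{1.5}$$

Thus $D_m\to\infty$, and $R_m$ grows faster than every power of $m$. The main result, Theorem 4.3, holds for all sufficiently large $m$ and uses pencils of order $n\le2^m$. It gives a fixed set of more than $R_m$ points on which $f$ can be at most $1$ on any chosen subset and greater than $D_m$ on the rest. The following consequences, for the same range of $m$ and $n$, are obtained in Section 5.

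1. Any encoding from which a $D_m$-approximation of each such $f$ can be evaluated needs more than $R_m$ bits. Randomization does not avoid this bound.
2. Some such $f$ has no $D_m$-approximation by a semidefinite program or an eigenvalue sum of order at most $R_m$, or by a quadratic program of that size, convex or not. Arbitrary real coefficients are allowed.
3. For this $f$, the set (1.3) has no semidefinite representation of order at most $R_m$, even up to the factor $D_m$.
4. An encoding which only supplies approximate minimizers along lines also needs superpolynomially many bits.

Since $n\le2^m$, these bounds exclude sizes polynomial in both $m$ and $\log n$. The second statement includes a negative answer to the question of Naor, Pisier and Schechtman.

The argument has two parts. Section 3 writes the product of $N$ signs as a product of two orthogonal matrices, each close in the normalized trace norm to a polynomial of degree about $N^{0.9985}$. This is the principal new step. Section 4 uses it to express an arbitrary function of $N$ bits as a short product of such matrices, and then converts that product into an eigenvalue sum.

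Several ingredients have antecedents. Malykhin (2022), following Alman and Williams (2017), showed that the Walsh system is easier to approximate in $L_1$ than in $L_2$. The recursion in Section 3.3 is a form of probabilistic amplification, in the spirit of Valiant (1984). The product formula in Section 4.1 adapts devices from catalytic computation due to Potechin (2017) and to Cook and Mertz (2024). Counting arguments for extended formulations were used by Rothvoß (2013) and by Briët, Dadush and Pokutta (2015).

The results are asymptotic, and no attempt is made to optimize $c$. We do not determine the true size of the best models, which may lie anywhere between $R_m$ and an exponential in $m$.

## 2 Notation

The following conventions apply in all later sections.

1. $\mathcal S_n$ is the space of real symmetric matrices of order $n$. An *involution* is a member of $\mathcal S_n$ whose square is $I$.
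2. $\oplus$ and $\otimes$ denote the direct sum and the Kronecker product, $\iota=\sqrt{-1}$, and $\log$ is the natural logarithm.
3. $X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}$, so $XZ=-ZX$.
4. For a vector $b$ of signs, $b_S=\prod_{i\in S}b_i$, and the *parity* $\chi(b)$ is the product of all its entries. The average over sign vectors is written $\mathbf E$, and $\hat\psi(S)=\mathbf E[\psi(b)b_S]$.
5. A *matrix polynomial* is a polynomial whose coefficients are real square matrices. Bounds on degrees need not be integers.

For a complex square matrix $B$, let $\|B\|$ be the **average** of its singular values. In particular $\|A\|=g_n(A)/n$ for $A\in\mathcal S_n$. We use these properties.

1. $\|\cdot\|$ is a norm, unchanged by transposition, complex conjugation, and multiplication on either side by a unitary matrix.
2. $\|B\otimes C\|=\|B\|\,\|C\|$.
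3. The norm of a direct sum of blocks of equal order is the average of their norms.

A pencil is *balanced* if its order $n$ is even and the spectrum of every $A(x)$, counted with multiplicity, is symmetric about zero. In this case $f_{n/2}(A(x))=g_n(A(x))/2$. Let $\mathcal F_m$ be the set of functions

$$f(x)=f_{n/2}(A(x)),\qquad x\in\mathbf R^m,$$

where $A$ is an injective balanced pencil of order $n\le2^m$. Each member of $\mathcal F_m$ is a norm.

## 3 A factorization of the parity function

Section 3.1 proves a scalar approximation result, Section 3.2 transfers it to anticommuting matrices, and Section 3.3 iterates it.

### 3.1 A scalar approximation

For $y\in\{\pm1\}^M$ let

$$\gamma(y)=\prod_{i=1}^M\frac{1+\iota y_i}{\sqrt2}. \tag{3.1}$$

All coefficients $\hat\gamma(S)$ have modulus $2^{-M/2}$, so in the mean square sense $\gamma$ is concentrated on degrees near $M/2$. In the $L_1$ sense these degrees can be avoided.

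**Lemma 3.1** *There is a complex function $\psi$ on $\{\pm1\}^M$ with $\hat\psi(S)=0$ for $|S|\le3M/5$ and*

$$\mathbf E|\gamma-\psi|\le e^{-M/100}.$$

**Proof:** By duality, the least possible value of $\mathbf E|\gamma-\psi|$ is the maximum of $|\mathbf E[\gamma\phi]|$ over complex functions $\phi$ with $|\phi|\le1$ and $\hat\phi(S)=0$ for $|S|>3M/5$. Fix such a $\phi$ and define

$$Q(z)=\mathbf E\Big[\phi(y)\prod_{i=1}^M(1+zy_i)\Big]=\sum_S\hat\phi(S)z^{|S|}.$$

Then $Q$ has degree at most $k=\lfloor3M/5\rfloor$, and $\mathbf E[\gamma\phi]=2^{-M/2}Q(\iota)$. Independence of the $y_i$ gives

$$|Q(z)|\le\Big(\frac{|1+z|+|1-z|}{2}\Big)^M.$$

If $z=(w+w^{-1})/2$, then $|1+z|+|1-z|=|w|+|w|^{-1}$. Hence $w^{-k}Q((w+w^{-1})/2)$ has modulus at most $2^{-k}(5/4)^M$ on the circle $|w|=2$. It is a polynomial in $w^{-1}$, so the same bound holds outside that circle. The choice $w=\iota(1+\sqrt2)$ gives $z=\iota$, and therefore

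$$|\mathbf E[\gamma\phi]|\le\left[\frac{5}{4\sqrt2}\Big(\frac{1+\sqrt2}{2}\Big)^{3/5}\right]^M.$$

The logarithm of the bracket is less than $-0.1234+0.1130<-0.01$. ∎

### 3.2 Anticommuting pairs

Let

$$\mathcal T_M=\{S\subseteq\{1,\ldots,M\}:\ M/2000\le|S|<2M/5\}.$$

Given matrices $A_i,B_i$ for $i=1,\ldots,M$, let $C_S$ be the Kronecker product whose $i$th factor is $A_i$ if $i\in S$ and $B_i$ otherwise.

**Lemma 3.2** *There are real numbers $c_S$, $S\in\mathcal T_M$, depending only on $M$, with $\sum|c_S|\le2^{M+1}$ and the following property. If $A_i$ and $B_i$ are anticommuting involutions for each $i$, then*

$$\Big\|\bigotimes_{i=1}^M\frac{A_i+B_i}{\sqrt2}-\sum_{S\in\mathcal T_M}c_SC_S\Big\|\le3e^{-M/200}. \tag{3.2}$$

**Proof:** The matrix $J_i=A_iB_i$ is real, orthogonal and skew-symmetric. Its eigenvalues are therefore $\pm\iota$, with equal multiplicities. Also $A_i+B_i=A_i(I+J_i)$ and $B_i=A_iJ_i$. Factor out $\bigotimes A_i$ and diagonalize the $J_i$. For any complex numbers $a_S$ this gives

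$$\Big\|\bigotimes_{i=1}^M\frac{A_i+B_i}{\sqrt2}-\sum_Sa_SC_S\Big\|=\mathbf E\Big|\gamma(y)-\sum_Sa_S\,\iota^{|S'|}y_{S'}\Big|, \tag{3.3}$$

where $S'$ is the complement of $S$.

Take $a_S=\iota^{-|S'|}\hat\psi(S')$, with $\psi$ from Lemma 3.1. Then (3.3) is at most $e^{-M/100}$, and $a_S=0$ unless $|S|<2M/5$. Furthermore

$$|a_S|\le2^{-M/2}+e^{-M/100}\le2e^{-M/100}.$$

The number of sets with $|S|<M/2000$ is at most $(2000e)^{M/2000}\le e^{M/200}$. Deleting their terms adds at most $2e^{-M/200}$ to the error. Finally, all the matrices on the left of (3.3) are real, so replacing $a_S$ by its real part $c_S$ does not increase the error. As $|c_S|\le2$, the bound on $\sum|c_S|$ follows. ∎

**Remark:** The left product in (3.2) treats $A_i$ and $B_i$ alike. Exchanging their names gives a second approximation of the same matrix, in which the other family is in the minority. The construction below uses both.

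### 3.3 The recursive construction

Fix $\nu=400000$. For integers $l\ge0$ and $h$ we define a function $G_{l,h}$ of $\nu^l$ signs. At level $0$, each $G_{0,h}$ is one of the two scalar functions $b\mapsto1$ and $b\mapsto b$. To pass to the next level, divide $b$ into blocks $b^1,\ldots,b^\nu$ of length $\nu^l$ and set

$$G_{l+1,h}(b)=\bigotimes_{i=1}^\nu\frac{G_{l,h-1}(b^i)\otimes I\otimes X+I\otimes G_{l,h+1}(b^i)\otimes Z}{\sqrt2}. \tag{3.4}$$

By induction the two terms in each numerator are anticommuting involutions, so every $G_{l,h}(b)$ is an involution. Its order $t_l$ does not depend on $h$ and satisfies $t_{l+1}=(2t_l^2)^\nu$. Hence $\log_2t_l\le(2\nu)^l-1$.

For $K\ge1$ let $G^{[K]}_{l,h}$ be the Kronecker product of $K$ copies of $G_{l,h}$, evaluated on $K$ disjoint blocks of variables. Put

$$\rho=\sqrt{3/2},\qquad\theta=\tfrac25\rho+\tfrac35\rho^{-1}<0.98.$$

**Lemma 3.3** *Let $\sigma\in\{\pm1\}$, and suppose that $G_{0,h}=1$ whenever $\sigma h<0$. For all $l\ge0$, all integers $h$ and all $K\ge1$, there is a matrix polynomial $P$ of degree at most $K\nu^l\theta^l\rho^{\sigma h}$ such that*

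$$\|G^{[K]}_{l,h}(b)-P(b)\|\le4e^{-\nu K/200}\quad\text{for every sign vector }b.$$

**Proof:** We use induction on $l$, for all $h$ and $K$ together. For $l=0$ take $P=G^{[K]}_{0,h}$. This is constant if $\sigma h<0$, and otherwise has degree at most $K\le K\rho^{\sigma h}$.

Now assume the result for $l$, and put $M=\nu K$. By (3.4),

$$G^{[K]}_{l+1,h}(b)=\bigotimes_{i=1}^M\frac{A_i+B_i}{\sqrt2},$$

where $A_i$ denotes the term containing $G_{l,h+\sigma}(b^i)$ and $B_i$ the term containing $G_{l,h-\sigma}(b^i)$. Lemma 3.2 applies for each $b$, with coefficients independent of $b$.

Let $S\in\mathcal T_M$ and $s=|S|$. After a permutation of the Kronecker factors which does not depend on $b$, the matrix $C_S$ is

$$G^{[s]}_{l,h+\sigma}\otimes G^{[M-s]}_{l,h-\sigma}\otimes O_S. \tag{3.5}$$

Here the first two factors are evaluated on the blocks indexed by $S$ and by its complement, and $O_S$ is a constant orthogonal matrix. Both $s$ and $M-s$ are at least $M/2000$, and $\nu=2000\cdot200$. The induction hypothesis therefore approximates each of the first two factors with error at most $4e^{-M}$. Since these factors have norm $1$, we obtain a matrix polynomial $P_S$ with $\|C_S-P_S\|\le12e^{-M}$. As $s<2M/5$ and $\rho>1$, its degree is at most

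$$\nu^l\theta^l\big(s\rho^{\sigma h+1}+(M-s)\rho^{\sigma h-1}\big)\le\nu^l\theta^l\rho^{\sigma h}M\theta=K\nu^{l+1}\theta^{l+1}\rho^{\sigma h}.$$

Take $P=\sum c_SP_S$. The total error is at most

$$3e^{-M/200}+2^{M+1}\cdot12e^{-M}\le4e^{-M/200},$$

because $M\ge\nu$. ∎

**Theorem 3.4** *Let $j,K\ge1$ and $N=K\nu^j$. There are functions $G,G'$ on $\{\pm1\}^N$, whose values are involutions of a common order at most $2^{K(2\nu)^j}$, such that*

$$G(b)G'(b)=\chi(b)I. \tag{3.6}$$

*Moreover there are matrix polynomials $P,P'$ of degree at most $0.98^jN$ such that, for every $b$,*

$$\|G(b)-P(b)\|\le4e^{-2000K},\qquad\|G'(b)-P'(b)\|\le4e^{-2000K}. \tag{3.7}$$

**Proof:** Start the recursion with $G_{0,h}(b)=b$ for $h\ge0$ and $G_{0,h}(b)=1$ for $h<0$. Let $G=G^{[K]}_{j,0}$. Lemma 3.3 with $\sigma=1$ provides $P$.

The parity of $b$ is the product of the parities of its blocks, so the functions $\chi G_{l,h}$ also satisfy (3.4). At level $0$ they equal $1$ for $h\ge0$ and $b$ for $h<0$. Lemma 3.3 with $\sigma=-1$ therefore provides $P'$ for $G'=\chi G$. Equation (3.6) follows from $G(b)^2=I$. ∎

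**Remark:** When $2\cdot0.98^j<1$, the product $PP'$ has degree less than $N$ and cannot approximate $\chi I$. This does not contradict (3.7), because the two errors are small in $\|\cdot\|$ but not in the spectral norm. The factors must therefore never be multiplied after they have been approximated. In the next section they are placed in separate blocks of one matrix.

## 4 Prescribing the values of an eigenvalue sum

Section 4.1 expresses an arbitrary Boolean function as a short matrix product. Section 4.2 converts the product into a small difference between two eigenvalue sums, and Section 4.3 enlarges the difference and proves the main theorem.

Throughout, $j\ge1$ is an integer, $p$ is a prime, and

$$r=p-1,\qquad q=4p,\qquad\ell=\nu^j,\qquad N=r\ell,\qquad d=0.98^jN. \tag{4.1}$$

We fix an arbitrary function $F:\{0,1\}^N\to\{0,1\}$. A vector $u\in\{0,1\}^N$ is divided into $r$ blocks $u^1,\ldots,u^r$ of length $\ell$, and bit vectors are added modulo $2$.

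### 4.1 A product formula

**Lemma 4.1** *There are permutation matrices $L$, $Y$ and $T_u$, $u\in\{0,1\}^N$, of order $p^{r2^\ell+1}$, such that $T_0=I$, $T_uT_v=T_{u+v}$, and the product*

$$\Pi(u)=(T_uLT_uY)^p \tag{4.2}$$

*has the following properties. If $F(u)=0$ then $\Pi(u)=I$. If $F(u)=1$ then $\Pi(u)$ represents a permutation all of whose cycles have length $p$.*

**Proof:** The matrices act on pairs $(\omega,t)$, where $t$ lies in the field $\mathbf F_p$ and $\omega=(\omega_1,\ldots,\omega_r)$ is a list of functions $\omega_i:\{0,1\}^\ell\to\mathbf F_p$. Define

$$\Theta(\omega)=\sum_{v\in\{0,1\}^N}F(v)\,\omega_1(v^1)\cdots\omega_r(v^r).$$

Let $\xi(u)$ be the list whose $i$th member is the indicator function of the point $u^i$. Then $\Theta(\xi(u))=F(u)$.

Let $T_u$ replace each $\omega_i$ by its translate $\omega_i(\cdot+u^i)$, let $L$ add $\xi(0)$ to $\omega$, and let $Y$ add $\Theta(\omega)$ to $t$. Then $T_uLT_u$ adds $\xi(u)$ to $\omega$. Consequently $\Pi(u)$ leaves $\omega$ unchanged and adds

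$$\sum_{a\in\mathbf F_p}\Theta(\omega+a\xi(u)) \tag{4.3}$$

to $t$. The summand is a polynomial in $a$ of degree at most $p-1$, in which $a^{p-1}$ has coefficient $\Theta(\xi(u))$. The sum of $a^i$ over $\mathbf F_p$ is $0$ for $0\le i<p-1$ and $-1$ for $i=p-1$. Thus (4.3) equals $-F(u)$. ∎

### 4.2 Linearization

**Lemma 4.2** *There is a matrix polynomial $H$ of degree at most $d$ and of order at most $q\,p^{r2^\ell+1}2^{r(2\nu)^j}$ with the following properties. For $u\in\{0,1\}^N$ the matrices $H(u)$ are symmetric and anticommute with one fixed involution, and*

$$\|H(u)\|\le1\ \text{ if }F(u)=0,\qquad\|H(u)\|\ge1+q^{-2}\ \text{ if }F(u)=1. \tag{4.4}$$

**Proof:** The matrices $T_u$ are commuting involutions. After a real orthogonal change of basis, applied to $L$ and $Y$ as well, they are all diagonal. Let $a_{\beta i}\in\{\pm1\}$ be the $\beta$th diagonal entry of $T_u$ when $u$ is the $i$th coordinate vector. For general $u$ the $\beta$th diagonal entry of $T_u$ is then $\chi(b^\beta(u))$, where the sign vector $b^\beta(u)$ has entries

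$$b^\beta_i(u)=1+(a_{\beta i}-1)u_i. \tag{4.5}$$

Apply Theorem 3.4 with $K=r$, and put

$$V(u)=\bigoplus_\beta G(b^\beta(u)),\qquad V'(u)=\bigoplus_\beta G'(b^\beta(u)).$$

These matrices are orthogonal, and $V(u)V'(u)=T_u\otimes I$. Since (4.5) is affine in $u$, each of them is within

$$\delta=4e^{-2000r}\le\frac1{4q^2}$$

of a matrix polynomial in $u$ of degree at most $d$, uniformly on $\{0,1\}^N$.

Let $W_1,\ldots,W_q$ consist of $p$ repetitions of the list

$$V,\qquad V'(L\otimes I),\qquad V,\qquad V'(Y\otimes I).$$

Each $W_i(u)$ is orthogonal and is within $\delta$ of a matrix polynomial $\tilde W_i(u)$ of degree at most $d$. By (4.2),

$$W_1(u)\cdots W_q(u)=\Pi(u)\otimes I.$$

Let $C(u)$ be the $q$ by $q$ block matrix with $W_i(u)$ in position $(i,i+1)$, indices being taken modulo $q$, and with zeros elsewhere. Define $\tilde C(u)$ in the same way from the $\tilde W_i$. Then $C(u)$ is orthogonal and $\|C(u)-\tilde C(u)\|\le\delta$.

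We next find the spectrum of $C=C(u)$. If $q$ does not divide $a$, the diagonal blocks of $C^a$ vanish. The matrix $C^q$ is block diagonal, and each of its blocks is similar to $\Pi(u)\otimes I$. Put $s=q$ if $F(u)=0$ and $s=pq$ if $F(u)=1$. Lemma 4.1 shows that $C^s=I$ and $\mathrm{tr}(C^a)=0$ for $0<a<s$. Thus the eigenvalues of $C$ are the $s$th roots of unity, all with the same multiplicity. Since $4$ divides $s$,

$$\|C+C^T\|=\frac1s\sum_{a=0}^{s-1}\Big|2\cos\frac{2\pi a}s\Big|=\frac4s\cot\frac\pi s. \tag{4.6}$$

Denote this value by $\tau_0$ when $s=q$ and by $\tau_1$ when $s=pq$. In the expansion $z\cot z=1-z^2/3-\cdots$ all nonconstant terms are negative for $0<z<\pi$. Hence

$$\tau_0\le\frac4\pi,\qquad\tau_1-\tau_0\ge\frac4\pi\cdot\frac{\pi^2}{3q^2}\Big(1-\frac1{p^2}\Big)\ge\frac\pi{q^2}.$$

Put $\tau=\tau_0+1/(2q^2)$, so that $\tau<1.3$, and define $H=(\tilde C+\tilde C^T)/\tau$. The norm of $\tilde C+\tilde C^T$ differs from (4.6) by at most $2\delta\le1/(2q^2)$. It is therefore at most $\tau$ if $F(u)=0$. If $F(u)=1$ it is at least

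$$\tau+\frac{\pi-1}{q^2}\ge\tau(1+q^{-2}).$$

This proves (4.4). Finally, as $q$ is even, $H(u)$ anticommutes with $\mathrm{diag}(I,-I,\ldots,I,-I)$. ∎

### 4.3 The main theorem

**Theorem 4.3** *Let $\alpha=1/3500$. For all sufficiently large $m$ there is a set $\Sigma\subseteq\{0,1\}^m$ with*

$$|\Sigma|\ge\exp((\log m)^{1+\alpha}) \tag{4.7}$$

*such that, for every subset $\Sigma_0\subseteq\Sigma$, some $f\in\mathcal F_m$ satisfies*

$$f(x)\le1\ \text{ for }x\in\Sigma_0,\qquad f(x)>D_m\ \text{ for }x\in\Sigma\setminus\Sigma_0. \tag{4.8}$$

**Proof:** Let $j$ be the largest integer with $\nu^j\le\log m$. By Bertrand's postulate there is a prime $p$ with $1.004^j\le p\le2\cdot1.004^j$. Use the notation (4.1), and put $k=pq^2=16p^3$. We take $m$, and hence $j$, large enough for the estimates below. In particular $p,q,k\le\ell$ and $kd\ge1$.

Since $1.004^4\cdot0.98<0.996$,

$$kd\le16p^4\cdot0.98^j\ell\le256\cdot0.996^j\ell.$$

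Also $\log(N+1)=O(j)$. The number of sets $S\subseteq\{1,\ldots,N\}$ with $|S|\le kd$ is therefore at most

$$(N+1)^{kd}\le e^\ell\le m.$$

Assign a different coordinate $x_S$ of $\mathbf R^m$ to each such set. For $u\in\{0,1\}^N$ let $x(u)$ have entry $\prod_{i\in S}u_i$ in coordinate $S$, and zero in all unassigned coordinates. The points $x(u)$ are distinct. Let $\Sigma$ be the set of these $2^N$ points.

Given $\Sigma_0$, let $F(u)=0$ if $x(u)\in\Sigma_0$ and $F(u)=1$ otherwise. Take $H$ from Lemma 4.2. On $\{0,1\}^N$ its $k$th Kronecker power has a unique multilinear expansion

$$H(u)^{\otimes k}=\sum_{|S|\le kd}\Big(\prod_{i\in S}u_i\Big)B_S.$$

Each $B_S$ is a real linear combination of values of the left-hand side. So the $B_S$ are symmetric and anticommute with $J\otimes I\otimes\cdots\otimes I$, where $J$ is the involution in Lemma 4.2. It follows that the pencil $B(x)=\sum x_SB_S$ is balanced, and

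$$\|B(x(u))\|=\|H(u)\|^k. \tag{4.9}$$

Its order $n_0$ satisfies

$$\log_2n_0\le k\big(\log_2q+(r2^\ell+1)\log_2p+r(2\nu)^j\big)=O(\ell^32^\ell).$$

Thus $\log_2n_0\le e^\ell/2\le m/2$.

Now define

$$A(x)=\frac1{n_0}B(x)\ \oplus\ \frac1{2m}\mathrm{diag}(x)\ \oplus\ \frac{-1}{2m}\mathrm{diag}(x).$$

This pencil is injective and balanced, and its order is $n=n_0+2m\le2^m$. The corresponding member of $\mathcal F_m$ is

$$f(x)=\frac12\|B(x)\|+\frac1{2m}\sum_{i=1}^m|x_i|.$$

By (4.4) and (4.9), $f\le1$ on $\Sigma_0$. On $\Sigma\setminus\Sigma_0$,

$$f\ge\tfrac12(1+q^{-2})^{pq^2}\ge2^{p-1}=2^r.$$

It remains to express the bounds in terms of $m$. We have $\nu^{j+1}>\log m$ and $\log(1.004)/\log\nu>1/3300$. Hence

$$\ell>\frac{\log m}\nu,\qquad r\ge\frac{(\log m)^{1/3300}}{1.004}-1.$$

As $c<\alpha<1/3300$, for large $m$ the number $|\Sigma|=2^{r\ell}$ satisfies (4.7), and $2^r>D_m$. ∎

**Remark:** The choice $\kappa=n/2$ is only a convenience. Adjoin a zero block to a balanced pencil of order $n$ to obtain a pencil $A'$ of order $n'$. Then $f_\kappa(A'(x))=f(x)$ for $n/2\le\kappa\le n'-n/2$, and $g_\kappa(A'(x))=2f(x)$ for $n\le\kappa\le n'$. So the same functions arise for any fixed rational ratio $\kappa/n'$ in $(0,1)$, at the cost of a constant factor in the order.

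## 5 Reduced models

Throughout this section $m$ is sufficiently large, $\Sigma$ is the set in Theorem 4.3, and $D=D_m$. If $f$ satisfies (4.8) and $h$ is a $D$-approximation of $f$, then

$$\Sigma_0=\{x\in\Sigma:\ h(x)\le D\}. \tag{5.1}$$

Thus an approximate model still determines $\Sigma_0$. Section 5.1 applies this to finite encodings, Section 5.2 to models with real coefficients, Section 5.3 to the generalized gradient, and Section 5.4 to line searches.

### 5.1 Finite encodings

**Theorem 5.1** *Suppose that each $f\in\mathcal F_m$ is encoded by a string of $s$ bits, and that a decoder, given the string and a point $x$, returns a number in $[f(x),Df(x)]$. Then $s\ge|\Sigma|$. If the encoder and decoder share random bits, and the answer need only be correct with probability $2/3$ for each $f$ and $x$, then $s\ge0.08|\Sigma|$. In both cases $s>R_m$.*

**Proof:** By (5.1), different subsets $\Sigma_0$ need different strings, which proves the first statement.

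For the second, choose $\Sigma_0$ uniformly at random. Its $|\Sigma|$ membership indicators are independent fair bits. Each can be recovered with probability at least $2/3$ from the string and the shared randomness. By Fano's inequality, the mutual information between $\Sigma_0$ and the string, conditional on the shared randomness, is at least $(1-\eta)|\Sigma|$. Here $\eta<0.92$ is the binary entropy of $1/3$. This information is at most $s$.

The last statement follows from (4.7) and $c<\alpha$. ∎

No restriction has been placed on the time used for encoding or decoding.

### 5.2 Optimization models

Call $h$ a *quadratic model of size $s$* if $h(x)$ is the infimum for all $x$, or the supremum for all $x$, of

$$Q_0(x,z)\quad\text{over}\quad\{z\in\mathbf R^s:\ Q_i(x,z)\ge0,\ i=1,\ldots,s\}. \tag{5.2}$$

Here $Q_0,\ldots,Q_s$ are real polynomials of degree at most two. Convexity is not assumed. A model with fewer variables or constraints can be padded to this form.

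We use two published results. A family of sets *shatters* a finite set if every subset of it is obtained by intersection with a member of the family. The *VC dimension* of the family is the largest size of a shattered set.

1. (Sauer (1972).) A family of VC dimension $v$ has at most $(L+1)^v$ different intersections with a set of $L$ points.
2. (Goldberg and Jerrum (1995), their bound for quantified formulas over the reals, in the case of one block of quantifiers.) There is an absolute constant $C_0$ such that the sets
$$\{x\in\mathbf R^m:\ \exists z\in\mathbf R^s\text{ with }Q_0(x,z)>0\text{ and }Q_i(x,z)\ge0,\ i=1,\ldots,s\}, \tag{5.3}$$
as the quadratics $Q_i$ vary, form a family of VC dimension at most $(m+s)^{C_0}$.

**Theorem 5.2** *Some $f\in\mathcal F_m$ has no $D$-approximation by a quadratic model of size at most $R_m^3$.*

**Proof:** Suppose otherwise, and put $s=\lfloor R_m^3\rfloor$. Given $\Sigma_0\subseteq\Sigma$, choose $f$ satisfying (4.8), and let $h$ be a quadratic model of size $s$ which is a $D$-approximation of $f$.

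If $h$ is a supremum, then by (5.1) the set $\Sigma\setminus\Sigma_0$ is the intersection of $\Sigma$ with a set (5.3), obtained by replacing $Q_0$ with $Q_0-D$. If $h$ is an infimum, choose $\tau>D$ with $h\ge\tau$ on the finite set $\Sigma\setminus\Sigma_0$. Then $\Sigma_0$ is such an intersection, obtained by replacing $Q_0$ with $\tau-Q_0$.

The family (5.3) therefore has at least $2^{|\Sigma|-1}$ different intersections with $\Sigma$. Since $|\Sigma|\le2^m$, the two quoted results give

$$|\Sigma|\le1+(m+1)(m+s)^{C_0}.$$

The logarithm of the right-hand side is $O((\log m)^{1+c})$, contradicting (4.7). ∎

**Corollary 5.3** *The function $f$ in Theorem 5.2 has no $D$-approximation of either of the following forms, where $B$ is an affine symmetric matrix function of order $t\le R_m$.*

*(a) $f_\kappa(B(x))$ or $g_\kappa(B(x))$, for any $\kappa\in\{1,\ldots,t\}$.*

*(b) $\inf_z\{a^Tx+b^Tz:\ B(x)+C(z)\ge0\}$, where $C$ is a pencil of order $t$ in any number of variables.*

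**Proof:** In (1.2), write the matrix inequalities as $U=VV^T$ and $I-U=WW^T$, with new square matrix variables $V$ and $W$. This makes $f_\kappa(B(x))$ a quadratic model of size $O(t^2)$. The same holds for $g_\kappa(B)=f_\kappa(B\oplus(-B))$.

In (b), the problem depends on $z$ only through the pair $(b^Tz,C(z))$, so $t^2+1$ variables suffice. Writing the constraint as $B(x)+C(z)=VV^T$ again gives a quadratic model of size $O(t^2)$. For large $m$ these sizes are less than $R_m^3$. ∎

**Remark:** The trace norm of a real square matrix $B$ of order $t$ equals $f_t$ evaluated at $\begin{bmatrix}0&B\\B^T&0\end{bmatrix}$. Let $A$ be the pencil defining $f$. By part (a), the $m$-dimensional space $\{A(x)\}$ has no linear embedding with distortion at most $D_m$, in the trace norm, into matrices of order at most $R_m/2$. This answers the question in Section 1.3 of Naor, Pisier and Schechtman (2020).

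### 5.3 The generalized gradient

A *semidefinite representation of order $t$* of a set $\Omega\subseteq\mathbf R^m$ is an expression $\Omega=\{\pi(z):C(z)\ge0\}$, where $\pi$ and $C$ are affine and $C$ takes values in $\mathcal S_t$. Formula (1.3) is such a representation, of order $2n$.

**Corollary 5.4** *For the function $f$ in Theorem 5.2, no set $\Omega$ with*

$$\partial f(0)\subseteq\Omega\subseteq D\,\partial f(0)$$

*has a semidefinite representation of order at most $R_m$.*

**Proof:** The support function of such a set is a $D$-approximation of $f$. It equals $\sup\{x^T\pi(z):C(z)\ge0\}$. As in Corollary 5.3, it is a quadratic model of size $O(t^2+m)$, where $t$ is the order of the representation. Now apply Theorem 5.2. ∎

### 5.4 Line searches

A reduced model used for minimization might locate good points without giving good function values. This weaker requirement does not avoid the lower bound.

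**Theorem 5.5** *Suppose that each $\tilde f\in\mathcal F_{m+1}$ is encoded by a string of $s$ bits. Suppose also that a decoder, given the string and a line not passing through the origin, returns a point of the line at which $\tilde f$ is less than $\sqrt D/2$ times its minimum on the line. Then $s\ge|\Sigma|>R_m$.*

**Proof:** Given $\Sigma_0$, choose $f$ satisfying (4.8), and let $\tilde f(x,t)=f(x)+\sqrt D\,|t|$. This belongs to $\mathcal F_{m+1}$, as is seen by adjoining the block $\sqrt D\,\mathrm{diag}(t,-t)$ to the pencil of $f$. Every $x\in\Sigma$ is nonzero, so the line $t\mapsto((1-t)x,t)$ misses the origin. On this line $\tilde f$ equals

$$|1-t|\,f(x)+\sqrt D\,|t|.$$

If $x\in\Sigma_0$, the minimum is at most $1$, while the value is at least $\sqrt D/2$ for $t\ge1/2$. If $x\notin\Sigma_0$, the minimum is at most $\sqrt D$, while the value exceeds $D/2$ for $t\le1/2$. The decoder therefore returns $t<1/2$ precisely when $x\in\Sigma_0$, and the string determines $\Sigma_0$. ∎

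**Remark:** Outlying eigenvalues are essential to these examples. Suppose that $|\mu_1(A(x))|\le K\|A(x)\|$ for all $x$, and put $\sigma=(\mathrm{tr}(A(x)^2)/n)^{1/2}$. Then $\|A(x)\|\le\sigma\le\sqrt K\,\|A(x)\|$, and the spectrum lies in $[-K\sigma,K\sigma]$. On this interval a polynomial of degree $i$ approximates the absolute value with error $O(K\sigma/i)$. Thus $g_n(A(x))$ is determined to relative accuracy $\epsilon$ by the polynomials $\mathrm{tr}(A(x)^a)$ with $a=O(K^{3/2}/\epsilon)$. For fixed $K$ and $\epsilon$ these have polynomially many coefficients. In Theorem 4.3 the outlying eigenvalues come from the errors in (3.7). They contribute little to the eigenvalue sum at the points of $\Sigma$, but they allow the matrices at all these points to lie in a space of dimension $m$.

## REFERENCES

1. J. Alman and R. Williams (2017), "Probabilistic rank and matrix rigidity", *Proceedings of the 49th ACM Symposium on Theory of Computing*, pp. 641-652.

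2. J. Briët, D. Dadush and S. Pokutta (2015), "On the existence of 0/1 polytopes with high semidefinite extension complexity", *Mathematical Programming* **153**, pp. 179-199.

3. M. B. Cohen and R. Peng (2015), "$\ell_p$ row sampling by Lewis weights", *Proceedings of the 47th ACM Symposium on Theory of Computing*, pp. 183-192.

4. J. Cook and I. Mertz (2024), "Tree evaluation is in space $O(\log n\cdot\log\log n)$", *Proceedings of the 56th ACM Symposium on Theory of Computing*, pp. 1268-1278.

5. K. Fan (1949), "On a theorem of Weyl concerning eigenvalues of linear transformations I", *Proceedings of the National Academy of Sciences of the U.S.A.* **35**, pp. 652-655.

6. P. W. Goldberg and M. R. Jerrum (1995), "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers", *Machine Learning* **18**, pp. 131-148.

7. A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford (2023), "Sparsifying sums of norms", *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

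8. F. Kangal, K. Meerbergen, E. Mengi and W. Michiels (2018), "A subspace method for large-scale eigenvalue optimization", *SIAM Journal on Matrix Analysis and Applications* **39**, pp. 48-82.

9. Y. Li, R. Wang and D. P. Woodruff (2021), "Tight bounds for the subspace sketch problem with applications", *SIAM Journal on Computing* **50**, pp. 1287-1335.

10. Yu. Malykhin (2022), "Matrix and tensor rigidity and $L_p$-approximation", *Journal of Complexity* **72**, 101651.

11. A. Naor, G. Pisier and G. Schechtman (2020), "Impossibility of dimension reduction in the nuclear norm", *Discrete and Computational Geometry* **63**, pp. 319-345; arXiv:1710.08896.

12. M. L. Overton and R. S. Womersley (1993), "Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices", *Mathematical Programming* **62**, pp. 321-357.

13. A. Potechin (2017), "A note on amortized branching program complexity", *Proceedings of the 32nd Computational Complexity Conference*.

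14. O. Regev and T. Vidick (2019), "Bounds on dimension reduction in the nuclear norm", arXiv:1901.09480.

15. T. Rothvoß (2013), "Some 0/1 polytopes need exponential size extended formulations", *Mathematical Programming* **142**, pp. 255-268.

16. N. Sauer (1972), "On the density of families of sets", *Journal of Combinatorial Theory, Series A* **13**, pp. 145-147.

17. M. Talagrand (1990), "Embedding subspaces of $L_1$ into $\ell_1^N$", *Proceedings of the American Mathematical Society* **108**, pp. 363-369.

18. L. G. Valiant (1984), "Short monotone formulae for the majority function", *Journal of Algorithms* **5**, pp. 363-366.

19. L. F. Yang (2026), "Near-optimal bounds for sketching the Schatten norms", arXiv:2608.22247.
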